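\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{clm}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Which Triangles Are Stable?\\ Exact and Approximate Equilibria for Three Candidates in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three candidates who compete for voters on a line are never close to an equilibrium. Bhaskar and Pyne showed that, whatever the voter density, there is no additive $\epsilon$-equilibrium with $\epsilon<1/12$. We determine how far this distribution-free bound extends when the voters have a density in the plane, and the candidates occupy distinct positions and may move anywhere.

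The answer depends on the triangle that the candidates form. Call it \emph{flat} if its largest angle $B$ exceeds $\pi/2$ and the altitude on its shortest side is no longer than that side. We show that a flat triangle needs $\epsilon\ge\cos^2B/468$ under every density, and that this is tight up to an absolute constant factor. Every other triangle is, for each $\epsilon>0$, an $\epsilon$-equilibrium for some bounded density. Exact equilibria also exist: a triangle is a pure Nash equilibrium for some density if and only if it is acute. The densities we construct for this have disconnected support. The results extend to all higher dimensions, except that there we construct exact equilibria only for equilateral triangles.
\end{abstract}

\section{Introduction}

A candidate in an election picks a platform with an eye on both the voters and the other candidates. In the model of Hotelling~\cite{Hotelling} and Downs~\cite{Downs}, platforms and voters are points of a common space, every voter supports the closest platform, and every candidate wants as many votes as possible. On a line, two candidates settle at the median. Three candidates do not settle at all~\cite{EL}: the outer two squeeze the middle one, who then does better by jumping outside.

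Bhaskar and Pyne~\cite{BP} measured this instability. A profile is an $\epsilon$-equilibrium if no candidate can gain more than an $\epsilon$ fraction of the electorate by moving. They proved that with three candidates on a line, $\epsilon\ge1/12$ for \emph{every} voter density, and that the constant is best possible. Most lower bounds for approximate equilibria exhibit one bad instance. This one says that all instances are bad, so it can be applied with no knowledge of the voters.

Elections usually involve more than one issue, and three platforms then form a triangle. We ask whether instability can still be read off from the platforms alone. That is, \emph{which triangles are far from equilibrium for all voter densities, and which can be stabilized by a suitable electorate?} Since three firms are also a classical example of non-existence in the plane~\cite{Shaked75}, one might expect a positive constant that works for all triangles. We show that there is no such constant, and we identify exactly the triangles for which a distribution-free bound survives.

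\subsection{Related Work}

Our starting point is the work of Bhaskar and Pyne~\cite{BP}. Besides the bound of $1/12$, they show that the worst-case approximation on the line is $1/6$ for three candidates, and lies between $1/(m+3)$ and $1/(m+1)$ for $m$ candidates. We take two ideas from them. The first is the plan of their lower bound: show that the middle candidate has few votes, and then let him jump. The second is the density proportional to $1/z$, which spreads voters evenly over many scales. They use it to make profiles unstable, and we use it to make profiles stable. Their later paper~\cite{BP2} gives algorithms for equilibria on the line.

Eaton and Lipsey~\cite{EL} study markets on a line, a circle and a disc. The closest work on three players in the plane is the non-existence theorem of Shaked~\cite{Shaked75}. We have not been able to consult its text. As we recall it, the theorem assumes that the distribution is continuous and, in a suitable sense, connected. Theorem~\ref{thm:balls} shows that some such hypothesis is needed. The elementary device of sliding a candidate along the circumcircle (Claim~\ref{clm:slide}) may well appear in that paper, and our qualitative Theorems~\ref{thm:noexact} and~\ref{thm:balls} may overlap with it. We know of no earlier distribution-free bound on approximate equilibria for non-collinear candidates, and of no earlier classification of the triangles that can be exact or approximate equilibria.

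Our constructions protect a candidate by balancing voters on opposite sides of him, an idea that goes back to Plott~\cite{Plott}. Other ways around non-existence include mixed strategies~\cite{Shaked82,OP} and markets on networks~\cite{EiL,FS}. Fournier~\cite{Fournier} obtains approximate equilibria on networks when there are many players. Feldotto et al.~\cite{FLMS} find the best multiplicative approximation for three players on a uniform line.

\subsection{Our Contribution}

For a profile $X$ of three distinct points, let $\epsilon^*(X)$ be the infimum of all $\epsilon$ such that $X$ is an $\epsilon$-equilibrium for some voter density. Let $B$ be the largest angle of the triangle, $L$ the length of its shortest side, and $H$ the altitude on that side. We call $X$ \emph{flat} if $B>\pi/2$ and $H\le L$. Collinear profiles are flat, with $B=\pi$ and $H=0$. Table~\ref{tab} summarizes the results.

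\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Shape of $X$ & Equilibrium for some density? & $\epsilon^*(X)$\\ \hline
Acute & yes (Thm.~\ref{thm:acute}) & $0$\\ \hline
Right, or obtuse with $H>L$ & no (Thm.~\ref{thm:noexact}) & $0$ (Thms.~\ref{thm:tall}, \ref{thm:upper})\\ \hline
Obtuse with $H\le L$ & no & $\Theta(\cos^2B)$ (Thms.~\ref{thm:flat}, \ref{thm:upper})\\ \hline
Collinear & no & $\ge1/12$ \cite{BP}\\ \hline
\end{tabular}
\caption{Three candidates in the plane. The constants in $\Theta(\cdot)$ are absolute.}
\label{tab}
\end{table}

We first extend the lower bound of~\cite{BP}, with a smaller constant, to all flat profiles: $\epsilon^*(X)\ge\cos^2B/468$. On the line, an outer candidate loses nothing by moving inward. In the plane he does lose voters, and the main step is to show that there cannot be many of them.

We then show by examples that the bound goes no further. The order $\cos^2B$ is correct for flat profiles, and $\epsilon^*(X)=0$ for all others. The change at $H=L$ is abrupt. For instance, take $B=150^\circ$. If the longer of the two sides at this angle is at most twice the shorter, then $\epsilon^*(X)\ge1/624$. If it is more than twice the shorter, then $\epsilon^*(X)=0$.

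We also show that the infimum $0$ is attained exactly for acute triangles. The simplest example consists of three equal small round towns at the vertices of an equilateral triangle, with the candidates at the midpoints of its sides. Adding a little background mass gives smooth, everywhere positive densities with $\epsilon$-equilibria for arbitrarily small $\epsilon$. Hence smoothness and connectedness do not restore a distribution-free bound.

Lastly, we show that Table~\ref{tab} remains valid in $\R^d$ for every $d\ge3$, except that we prove the entry ``yes'' there only for equilateral triangles.

\section{Preliminaries and Notation}

The voters form a probability measure $\mu$ with a density on $\R^d$. We take $d=2$ unless stated otherwise. Our lower bounds allow any density, and the densities in our theorems are bounded with compact support. Hyperplanes have no mass, so we ignore them when comparing sets of voters.

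A profile $X=(x_1,x_2,x_3)$ consists of three distinct points. If candidate $i$ moves to a point $y\in\R^d$ not occupied by an opponent, he wins the convex set
\[
W_i(y)=\{v:\ |v-y|<|v-x_j|\text{ for both }j\ne i\}.
\]
His votes at $X$ are $U_i=\mu(W_i(x_i))$, and $U_1+U_2+U_3=1$. We write $m_{ijk}$ for the mass of voters who rank $x_i$ first, $x_j$ second and $x_k$ last.

\begin{definition}[$\epsilon$-equilibrium]
The profile $X$ is an $\epsilon$-equilibrium if $\mu(W_i(y))\le U_i+\epsilon$ for every candidate $i$ and every such $y$. An (exact) equilibrium is a $0$-equilibrium.
\end{definition}

This is the analogue of the definition in~\cite{BP} when their minimum separation $\delta$ tends to zero. Whether $X$ can be an $\epsilon$-equilibrium depends only on its similarity class.

Let $\{i,j,k\}=\{1,2,3\}$ and let $e$ be a nonzero vector. By moving to $x_j+se$ with $s\downarrow0$, candidate $i$ wins in the limit the set
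\begin{equation}\label{eq:adj}
\{v:\ \ip{v-x_j}{e}>0,\ |v-x_j|<|v-x_k|\}.
\end{equation}
We call this \emph{standing next to $x_j$ in direction $e$}. In an $\epsilon$-equilibrium this set has mass at most $U_i+\epsilon$, by Fatou's lemma. Sharing the location $x_j$ equally would give the average of the payoffs for $e$ and $-e$. Thus nothing changes if such deviations are allowed, as in the variant studied in~\cite{BP}.

We use two simple facts about an $\epsilon$-equilibrium. First, the four sets~\eqref{eq:adj} given by the two opponents and the directions $\pm e$ cover all voters, so
\begin{equation}\label{eq:quarter}
U_i\ge\tfrac14-\epsilon .
\end{equation}
Second, for any deviations $y_1,y_2,y_3$, the masses of the sets $W_i(y_i)$ sum to at most $1+3\epsilon$. Therefore
\begin{equation}\label{eq:cover}
\mu(\text{voters in at least two of these sets})\le\mu(\text{voters in none of them})+3\epsilon .
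\end{equation}

\section{Lower Bounds for Three Candidates}\label{sec:lower}

We begin with the distribution-free bound for flat profiles.

\begin{theorem}\label{thm:flat}
If a flat profile with largest angle $B$ is an $\epsilon$-equilibrium for some density, then $\epsilon\ge\cos^2B/468$.
\end{theorem}

Label the candidates so that the angles $A,B,C$ at $x_1,x_2,x_3$ satisfy $C\le A\le B$. Then $L=|x_1-x_2|$, and $H$ is the distance from $x_3$ to the line $x_1x_2$.

For collinear profiles the argument of~\cite{BP} applies. Candidates 1 and 3 can stand next to $x_2$ on their own sides, and their two winning sets cover all voters. Hence $U_2\le2\epsilon$, and~\eqref{eq:quarter} gives $\epsilon\ge1/12$.

For the claims in this section, let $X$ be an $\epsilon$-equilibrium with $\pi/2\le B<\pi$. Identify the plane with $\mathbb C$ so that
\[
x_1=e^{\ii B},\qquad x_2=e^{\ii(B+2C)},\qquad x_3=e^{-\ii B}.
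\]
Let $\Gamma(\psi,\psi')$ be the sector with apex $0$ and directions from $\psi$ to $\psi'$. The three perpendicular bisectors pass through $0$, and the voters rank the candidates as follows.
\[
\begin{array}{c|cccccc}
\text{directions}&(-A,0)&(0,C)&(C,\pi-A)&(\pi-A,\pi)&(\pi,\pi+C)&(\pi+C,2\pi-A)\\ \hline
\text{ranking}&312&132&123&213&231&321
\end{array}
\]

The proof uses four claims. The first two bound $U_2$ in terms of the mass of $\Gamma(-C,C)$, the sector around the boundary between candidates 1 and 3. The other two show that this sector is nearly empty.

\begin{clm}\label{clm:slide}
$U_2\le\mu(\Gamma(0,C))+m_{312}+2\epsilon$ and $m_{231}\le\mu(\Gamma(-C,0))+\epsilon$.
\end{clm}

\begin{proof}
The candidates hold $\Gamma(0,\pi-A)$, $\Gamma(\pi-A,\pi+C)$ and $\Gamma(\pi+C,2\pi)$. A candidate who slides along the unit circle through an angle $2\tau$, without passing an opponent, rotates his sector by $\tau$. Including limits, candidate 1 can rotate by $C$, and candidate 3 by $-A$ or by $-C$. Comparing gains and losses in these three moves gives
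\begin{align*}
\mu(\Gamma(\pi-A,\pi-A+C))&\le\mu(\Gamma(0,C))+\epsilon,\\
\mu(\Gamma(\pi-A+C,\pi+C))&\le\mu(\Gamma(-A,0))+\epsilon,\\
\mu(\Gamma(\pi,\pi+C))&\le\mu(\Gamma(-C,0))+\epsilon.
\end{align*}
The first two inequalities add up to the first assertion, and the third is the second assertion.
\end{proof}

\begin{clm}\label{clm:flat}
If $H\le L$, then $m_{312}\le m_{231}+2\epsilon$.
\end{clm}

\begin{proof}
For this proof take Cartesian coordinates with $x_1=(-L,0)$, $x_2=(0,0)$ and $x_3=(D,H)$. Here $D\ge0$, since $B\ge\pi/2$. Let candidate 1 move to $y=(-L,H)$, and let candidate 2 stand next to $x_1$ in direction $-y$.

A voter who ranks $x_2$ last has first coordinate less than $-L/2\le(D-L)/2$. She therefore prefers $y$ to $x_3$, and $x_3$ to $x_2$, so candidate 1 wins her. Now let $v$ rank $x_3$ last. If $\ip{v-x_1}{y}<0$, candidate 2 wins her. If $\ip{v-x_1}{y}>0$, then $\ip vy>L^2\ge|y|^2/2$. She then prefers $y$ to $x_2$, and candidate 1 wins her. Hence
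\[
m_{312}+m_{132}+m_{123}+m_{213}\le U_1+U_2+2\epsilon=m_{132}+m_{123}+m_{213}+m_{231}+2\epsilon.\qedhere
\]
\end{proof}

We next construct three deviations whose winning sets fit together exactly along two boundaries. For obtuse triangles they will overlap along the third. Let $t=|\cos B|/2$ if $B>\pi/2$, and let $t>0$ be small if $B=\pi/2$. Put $O'=-t$ and $R=|x_1-O'|=|x_3-O'|$. Since $\re x_1=-\cos(A+C)$ and $\re x_2=-\cos(A-C)$,
\[
\Delta:=R^2-|x_2-O'|^2=4t\sin A\sin C>0 .
\]
Also $0\le\im x_2<\im x_1$ and $\re x_2<\min\{\re x_1,-t\}$. We now move the origin to $O'$, and write $\Gamma'$ for sectors with this apex. The sectors $\Gamma$ keep their apex at the circumcenter. In the new coordinates,
\[
x_1=Re^{\ii b},\qquad x_2=\rho Re^{\ii(b+2c)},\qquad x_3=Re^{-\ii b},
\]
where $0<\rho<1$, $c>0$, $b+2c\le\pi$ and $b>\pi/3$. With $a=\pi-b-c$, we have $c\le a$ and $c<b$.

For $|\tau|\le c$ define
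\[
y_1=\rho e^{2\ii\tau}x_1,\qquad y_2=\rho^{-1}e^{2\ii\tau}x_2,\qquad y_3=\rho e^{2\ii\tau}x_3 .
\]
These are legal deviations when $|\tau|<c$. Put $n_1=y_1-x_3$ and $n_3=x_1-y_3$. Expanding gives
\begin{equation}\label{eq:n}
\begin{aligned}
n_1&=\ii Re^{\ii\tau}\bigl((1+\rho)\sin(b+\tau)+\ii(1-\rho)\cos(b+\tau)\bigr),\\
n_3&=\ii Re^{\ii\tau}\bigl((1+\rho)\sin(b-\tau)-\ii(1-\rho)\cos(b-\tau)\bigr).
\end{aligned}
\end{equation}
As $0<b\pm\tau<\pi$, we have $n_j=\ii|n_j|e^{\ii\psi_j}$, where
\[
\psi_1(\tau)=\tau+\arctan\Bigl(\tfrac{1-\rho}{1+\rho}\cot(b+\tau)\Bigr),\qquad\psi_3(\tau)=-\psi_1(-\tau).
\]

\begin{clm}\label{clm:geometry}
The following hold.
\begin{enumerate}
\item[(i)] $\psi_1(c)=C$ and $\psi_3(-c)=-C$. For $|\tau|\le c$, we have $\psi_1>\tau-a$ and $\psi_3<\tau+c$.
\item[(ii)] For $|\tau|\le c$, we have $|n_1||n_3|\sin(\psi_3-\psi_1)=-\Delta\sin2b$ and $|n_1|,|n_3|\le4\sin B$.
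\item[(iii)] For $|\tau|<c$,
\begin{align*}
W_1(y_1)&=\Gamma'(\tau-a,\tau-a+\pi)\cap\{2\ip v{n_1}>-\Delta\}\ \supseteq\ \Gamma'(\psi_1,\tau-a+\pi),\\
W_2(y_2)&=\Gamma'(\tau-a+\pi,\tau+c+\pi),\\
W_3(y_3)&=\Gamma'(\tau+c-\pi,\tau+c)\cap\{2\ip v{n_3}<\Delta\}\ \supseteq\ \Gamma'(\tau+c-\pi,\psi_3).
\end{align*}
\end{enumerate}
\end{clm}

\begin{proof}
(i) At $\tau=c$ we have $y_1=x_2$, so $n_1=x_2-x_3=2\ii e^{\ii C}\sin A$. Thus $\psi_1(c)=C$. The function $\psi_1(\tau)-\tau$ is decreasing, so it is at least $C-c>-c\ge-a$. The assertions about $\psi_3$ follow from $\psi_3(\tau)=-\psi_1(-\tau)$.

(ii) By~\eqref{eq:n}, $\im(\overline{n_1}n_3)=-R^2(1-\rho^2)\sin2b=-\Delta\sin2b$. Further,
\[
|y_1-x_1|=|y_3-x_3|=R|\rho e^{2\ii\tau}-1|\le R|\rho e^{2\ii c}-1|=L .
\]
Hence $|n_j|\le|x_1-x_3|+L\le2|x_1-x_3|=4\sin B$.

(iii) We have $|y_2|=|x_1|=|x_3|$ and $|y_1|=|y_3|=|x_2|$. The bisector of two points of equal modulus passes through the origin, in the direction of their mean argument. This gives $W_2(y_2)$, and it gives the two half-planes $\Gamma'$ of voters who prefer $y_1$ or $y_3$ to $x_2$. The inequalities involving $\Delta$ say that $v$ prefers $y_1$ to $x_3$, and $y_3$ to $x_1$. The inclusions follow from (i) and $\ip v{n_j}=|v||n_j|\sin(\arg v-\psi_j)$.
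\end{proof}

\begin{clm}\label{clm:sector}
If $B>\pi/2$, then $\mu(\Gamma(-C,C))\le111\,\epsilon/\cos^2B$.
\end{clm}

\begin{proof}
Let $\gamma=|\cos B|$. Then $Re^{\ii b}=-\gamma/2+\ii\sin B$, so $R\le1$ and $-\sin2b\ge\gamma\sin B$. Since $\sin B\le2\sin A$, we have $\Delta=2\gamma\sin A\sin C\ge\gamma\sin B\sin C$. Note that $|\psi_3-\psi_1|<\pi$, and that $\sin C\ge0.9\,C$ because $C\le\pi/4$. Claim~\ref{clm:geometry}(ii) now gives, for all $|\tau|\le c$,
\[
\psi_3-\psi_1\ge\frac{\gamma^2\sin C}{16}\ge\frac{\gamma^2C}{18}=:\omega .
\]
By parts (i) and (iii), the three winning sets cover the plane, and they cover $\Gamma'(\psi_1,\psi_1+\omega)$ twice. By~\eqref{eq:cover}, this sector has mass at most $3\epsilon$.

Since $\psi_1(-c)<\psi_3(-c)=-C$ and $\psi_1(c)=C$, the function $\psi_1$ takes every value in $[-C,C)$ on $(-c,c)$. So $\Gamma'(-C,C)$ is covered by $\lceil36/\gamma^2\rceil\le37/\gamma^2$ sectors, each of mass at most $3\epsilon$. Finally $\Gamma(-C,C)\subseteq\Gamma'(-C,C)$, because the circumcenter lies on the axis of the latter sector.
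\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The collinear case was done above. Otherwise,~\eqref{eq:quarter} and Claims~\ref{clm:slide}, \ref{clm:flat} and~\ref{clm:sector} give
\[
\tfrac14\le U_2+\epsilon\le\mu(\Gamma(-C,C))+6\epsilon\le117\,\epsilon/\cos^2B.\qedhere
\]
\end{proof}

For exact equilibria the condition $H\le L$ can be dropped, and right angles can be included.

\begin{theorem}\label{thm:noexact}
A profile with $B\ge\pi/2$ is not an equilibrium for any density.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:flat} we may assume $B<\pi$. Suppose $\epsilon=0$. We first show that $\mu(\Gamma(-C,C))=0$. For $B>\pi/2$ this is Claim~\ref{clm:sector}.

For $B=\pi/2$, fix a compact set $E$ in the interior of $\Gamma(-C,C)$ and let $t\to0$. Choose $r$ so that $E\subseteq\{|v|\le r\}$ for all small $t$. We have $c\to C$ and $\Delta=\Theta(t)$, while $1-\rho$ and $\sin2b$ are $O(t)$. By~\eqref{eq:n}, $|n_1|$ and $|n_3|$ are bounded away from zero, and $\psi_j=\tau+O(t)$. Claim~\ref{clm:geometry}(ii) then gives $|\psi_3-\psi_1|\le Kt^2$, with $K$ independent of $t$ and $\tau$.

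By Claim~\ref{clm:geometry}(iii), all uncovered voters lie in $\Gamma'(\psi_1-Kt^2,\psi_1)$. Put $\omega=\Delta/(16r)$. For small $t$, a voter $v\in E\cap\Gamma'(\psi_1,\psi_1+\omega)$ lies in $W_1(y_1)$. She also lies in $W_3(y_3)$, since her direction is $\tau+O(t)$ and $2\ip v{n_3}\le8r(\omega+Kt^2)<\Delta$. By~\eqref{eq:cover},
\[
\mu\bigl(E\cap\Gamma'(\psi,\psi+\omega)\bigr)\le\mu\bigl(\Gamma'(\psi-Kt^2,\psi)\bigr)
\]
for every value $\psi$ of $\psi_1$ on $(-c,c)$. These values include the interval $(-C+Kt^2,C)$. The directions of $E$ stay a fixed distance away from $\pm C$, so integrating over this interval gives $\omega\mu(E)\le Kt^2$. As $\omega=\Theta(t)$, we get $\mu(E)=0$. Hence $\mu(\Gamma(-C,C))=0$ in this case too.

It follows that $m_{132}=0$, and $m_{231}=0$ by Claim~\ref{clm:slide}. Thus $U_1+U_2=\mu(Q)$, where $Q$ is the set of voters who rank $x_3$ last. Take any $e$ with $\ip{x_2-x_1}e>0$. Let candidate 2 stand next to $x_1$ in direction $e$, and candidate 1 next to $x_2$ in direction $-e$. Their winning sets cover $Q$, and they cover twice the part of $Q$ in the strip
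\[
\{v:\ \ip{x_1}e<\ip ve<\ip{x_2}e\}.
\]
That part therefore has no mass. The strips with rational $e$ cover every point off the line $x_1x_2$. So $U_1+U_2=0$, contradicting~\eqref{eq:quarter}.
\end{proof}

\section{Exact Equilibria for Three Candidates}\label{sec:exact}

We now turn to examples. The first is explicit and works in every dimension $d\ge2$.

\begin{theorem}\label{thm:balls}
Let $p,q,r\in\R^d$ form an equilateral triangle of side $2$. Let $g$ be a bounded, spherically symmetric probability density that vanishes outside the ball of radius $1/20$ about the origin. For the density $\frac13\bigl(g(v-p)+g(v-q)+g(v-r)\bigr)$, the profile
\[
x_1=\frac{r+p}2,\qquad x_2=\frac{p+q}2,\qquad x_3=\frac{q+r}2
\]
is an equilibrium.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.7]
\draw[dashed] (-1,0)--(1,0)--(0,1.732)--cycle;
\fill[gray!50] (-1,0) circle (0.12);
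\fill[gray!50] (1,0) circle (0.12);
\fill[gray!50] (0,1.732) circle (0.12);
\fill[blue] (0,0) circle (0.04);
\fill[blue] (0.5,0.866) circle (0.04);
\fill[blue] (-0.5,0.866) circle (0.04);
\node at (1.25,0) {$p$}; \node at (0.25,1.75) {$q$}; \node at (-1.25,0) {$r$};
\node at (0,-0.18) {$x_1$}; \node at (0.72,0.9) {$x_2$}; \node at (-0.72,0.9) {$x_3$};
\end{tikzpicture}
\caption{The equilibrium of Theorem~\ref{thm:balls}. The voters live in the grey towns, which are not drawn to scale.}
\end{figure}

\begin{proof}
Each candidate has $1/3$ of the votes, and by symmetry it suffices to let candidate 1 move to some $y$. Call the three balls of voters \emph{towns}. Each of $p,q,r$ is at distance $1$ from an opponent. To win a voter in a town, $y$ must therefore be within $1.1$ of its center. The circumradius of $pqr$ is $2/\sqrt3>1.1$, so he wins voters in at most two towns. We show that the fractions he wins in any two towns sum to at most $1$.

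The point reflection in $x_2$ exchanges the towns at $p$ and $q$. The set $W_1(y)$ is convex and omits $x_2$, so it contains at most one voter of each exchanged pair. The same argument with $x_3$ handles the towns at $q$ and $r$.

For the towns at $p$ and $r$, put $x_1=0$. Then $r=-p$, $x_2-x_3=p$ and $|p|=|x_2|=|x_3|=1$. Let $D_j=|y-x_j|$, so that $D_3^2-D_2^2=2\ip yp$. Let $\delta_p$ be the signed distance from $p$ to the bisector of $y$ and $x_2$, and $\delta_r$ the signed distance from $r$ to the bisector of $y$ and $x_3$, both positive on the side of $y$. Then
\[
\delta_p+\delta_r=\frac{2\ip yp-|y|^2}{2D_2}+\frac{-2\ip yp-|y|^2}{2D_3}
=\frac{D_2+D_3}{2D_2D_3}\bigl((D_3-D_2)^2-|y|^2\bigr).
\]
By Ptolemy's inequality, the distances from any point to the vertices of an equilateral triangle satisfy the triangle inequality (Pompeiu's theorem). Applied to $x_1x_2x_3$, this gives $|D_3-D_2|\le|y|$, so $\delta_p+\delta_r\le0$. Let $G$ be the distribution function of one coordinate under $g$. The two fractions sum to at most $G(\delta_p)+G(\delta_r)\le G(\delta_p)+G(-\delta_p)=1$.
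\end{proof}

\begin{corollary}
For every $d\ge2$ and $0<\epsilon<1$, some smooth and everywhere positive density on $\R^d$ admits an $\epsilon$-equilibrium with three candidates.
\end{corollary}

\begin{proof}
Take $g$ smooth, and mix the density above with a Gaussian of weight $\epsilon$.
\end{proof}

The proof of Theorem~\ref{thm:balls} relies on symmetry. With more carefully shaped towns we can do without it, which gives the converse of Theorem~\ref{thm:noexact}.

\begin{theorem}\label{thm:acute}
Every acute triangle in the plane is an equilibrium for some bounded density with compact support.
\end{theorem}

We first introduce coordinates for the towns. Place $x_1,x_2,x_3$ counterclockwise on the unit circle. They cut it into three arcs. An arc with ends $e^{\ii(\beta\pm\alpha)}$ and midpoint $e^{\ii\beta}$ lies opposite an angle $\alpha$ of the triangle. For this arc, put
\begin{equation}\label{eq:coords}
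v(T,\zeta)=\frac{e^{\ii\beta}(1+\ii T)}{\kappa},\qquad\kappa=(1+T^2)\cos\alpha+\zeta\sin\alpha .
\end{equation}
This map is a diffeomorphism from $\{\kappa>0\}$ onto a half-plane. If $\alpha<\pi/2$, then $v(0,0)$ is the point where the tangents at the two ends of the arc meet.

A \emph{town of width $w$} on the arc is a mass $1/3$ of voters $v(T,\zeta)$, where $(T,\zeta)$ has a bounded density that is invariant under $T\mapsto-T$ and has compact support in
\[
\{|T|\le w,\ |\zeta|\le3w,\ \kappa>0\}.
\]
A voter of the town means a point of its support. We place one town on each arc, which gives a bounded density with compact support. The voter $v(T,\zeta)$ has argument $\beta+\arctan T$. So for small $w$ each town splits evenly between the ends of its arc, and $U_1=U_2=U_3=1/3$. A profitable deviation must therefore win voters in more than one town.

The next claim describes all such deviations. It also covers nearly right triangles, which we need in Section~\ref{sec:approx}.

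\begin{clm}\label{clm:two}
Fix a triangle $X^0$ with no angle above $\pi/2$. There are $c_0,K_0>0$ such that the following holds for all small $w>0$. Let the angles of $X$ be within $w$ of those of $X^0$, and let each arc carry a town of width $w$. If a deviating candidate wins voters in more than one town, then he does so in exactly two. After ordering these two, and possibly replacing $T$ by $-T$ in both, one of the following holds.
\begin{enumerate}
\item[(a)] There are numbers $P,T_1,T_2$ with $|P|\le1/20$ and $T_2-T_1\ge c_0P^2$, and functions $g_1,g_2$ on $[-1,1]$ with $|g_j|,|g_j'|\le1$, such that his voters satisfy
\[
T<T_1+P\zeta g_1(T)\ \text{ in the first town},\qquad T>T_2+P\zeta g_2(T)\ \text{ in the second}.
\]
\item[(b)] There are a number $t_0\in[-5w,5w]$ and a sign $\chi\in\{\pm1\}$ such that his voters satisfy
\begin{align*}
&\chi(T-\zeta-t_0)\ge-K_0w|\zeta|&&\text{in the first town},\\
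&\chi(T+\zeta-t_0)\le K_0w|\zeta|\ \text{ and }\ T\le K_0w^2&&\text{in the second}.
\end{align*}
\end{enumerate}
\end{clm}

\begin{proof}
Relabel cyclically so that candidate 1 deviates, to $y$. Put $P=|y|^2-1$. All asymptotic notation refers to $w\to0$, with constants depending only on $X^0$. The voter~\eqref{eq:coords} prefers $y$ to the end $e^{\ii(\beta\pm\alpha)}$ if and only if
\begin{equation}\label{eq:pref}
2\re\bigl(y(1-\ii T)e^{-\ii\beta}\bigr)-2(\cos\alpha\pm T\sin\alpha)>\kappa P .
\end{equation}
Every arc has an opponent at one end at least, so every voter he wins satisfies~\eqref{eq:pref} for some sign.

Suppose he wins voters in two towns. Their arcs share an end $x_j$, and we rotate so that $x_j=1$. Call the towns $+$ and $-$, with $\beta=\pm\alpha_\pm$, and put $k_\pm=\cot\alpha_\pm$. The sum
\[
k_++k_-=\frac{\sin(\alpha_++\alpha_-)}{\sin\alpha_+\sin\alpha_-}
\]
is bounded below by a positive constant. In at least one of the two towns $\kappa$ is bounded away from zero, so~\eqref{eq:pref} keeps $y$ bounded. As $w\to0$, any limit point of such deviations satisfies both limiting forms of~\eqref{eq:pref}, namely $\pm2\im y\ge k_\pm|y-1|^2$. Adding these gives $y=1$. Hence $y=x_j+o(1)$ uniformly. In particular $P=o(1)$. Also, he wins no voter in the third town, since $y$ would then be close to a second vertex as well.

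\smallskip\noindent\textbf{Case I: $j=1$.} In town $\pm$, he must satisfy~\eqref{eq:pref} with the sign $\pm$. Put $z=y(1-\ii T)-(1+\ii T)$, so that $(1+T^2)P=|z|^2+2\re z+2T\im z$. After division by $\sin\alpha_\pm$, condition~\eqref{eq:pref} becomes
\[
q_\pm(T)>P\zeta,\qquad\text{where}\quad q_\pm(T)=\pm2(1\mp k_\pm T)\im z-k_\pm|z|^2 .
\]
These are polynomials of degree at most two in $T$, and they equal $\mp4T$ when $y=1$. So $q_\pm$ has a root $T_\pm=o(1)$, and $q_\pm(T)=\mp(T-T_\pm)\ell_\pm(T)$, where $\ell_\pm$ is affine with constant term $4+o(1)$ and slope $o(1)$. We have the identity
\[
(1+k_-T)\,q_+(T)+(1-k_+T)\,q_-(T)=-(k_++k_-)|z|^2 ,
\]
and $|z|\ge\bigl||y|-1\bigr|\ge|P|/3$. Evaluating the identity at $T=T_+$ gives $T_--T_+\ge c_0P^2$. Thus (a) holds with town $+$ first, $T_1=T_+$, $T_2=T_-$, $g_1=-1/\ell_+$ and $g_2=1/\ell_-$.

\smallskip\noindent\textbf{Case II: $j=2$.} Now town $+$ lies between $x_2=1$ and $x_3$. From~\eqref{eq:coords}, a voter of town $\pm$ satisfies
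\[
\kappa(v-1)=\pm(1\pm k_\pm T)\sin\alpha_\pm\cdot(\ii-t_\pm),\qquad\text{where}\quad t_\pm=T\pm\frac{\zeta}{1\pm k_\pm T}.
\]
Here $|t_\pm|\le5w$ and $t_\pm=T\pm\zeta+O(w|\zeta|)$. Write $y-1=h+\ii\sigma$. The voter prefers $y$ to $x_2$ if and only if $2\ip{v-1}{y-1}>|y-1|^2$, that is,
\begin{equation}\label{eq:near}
\pm(\sigma-ht_\pm)>\frac{\kappa}{2(1\pm k_\pm T)\sin\alpha_\pm}\,|y-1|^2 .
\end{equation}
The coefficient on the right is positive and equals $k_\pm/2+O(w)$. Adding~\eqref{eq:near} for one voter won in each town gives $|y-1|^2=O(w|h|)$. So $h\ne0$ and $h=O(w)$.

Put $t_0=\sigma/h$, and let $\chi$ be the sign of $h$. By~\eqref{eq:near}, his voters satisfy $\chi(t_--t_0)>0$ in town $-$ and $\chi(t_+-t_0)<0$ in town $+$. In particular $|t_0|\le5w$. A voter he wins in town $+$ also prefers $y$ to $x_3$, so
\[
4T\sin\alpha_+=\kappa\bigl(|v-x_2|^2-|v-x_3|^2\bigr)<\kappa\bigl(|v-x_2|^2-|v-y|^2\bigr)\le2\kappa\ip{v-1}{y-1}.
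\]
The last expression is $O(|h||t_0-t_+|)=O(w^2)$. Thus (b) holds with town $-$ first.

\smallskip\noindent\textbf{Case III: $j=3$.} Reflecting the plane exchanges the roles of $x_2$ and $x_3$ and replaces $T$ by $-T$. This reduces to Case II.
\end{proof}

We now choose the shape of the towns. Let $\phi(s)=1-s^2$, and let $S$ have density $\frac34\phi$ on $[-1,1]$. For a random variable $\xi$ independent of $S$, put
\[
Z=\phi(S)\,\xi,\qquad Y=S+Z .
\]
Deviations of type (a) will fail because $\xi$ has mean zero. Those of type (b) will fail because $\xi$ is slightly skewed, as in the next claim.

\begin{clm}\label{clm:shape}
There is a bounded density for $\xi$, with mean zero and support $[-2,21/10]$, such that
\begin{align}
\Pr[Y\le t,\ S\le0]&<\Pr[Y>-t]&&\text{for all }t\ge-17/8,\label{eq:s1}\\
\Pr[Y\ge t,\ S\le0]&<\Pr[Y<-t]&&\text{for all }t\le21/10.\label{eq:s2}
\end{align}
\end{clm}

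\begin{proof}
Under $\Pr_0$, let $\xi$ be uniform on $[-2,2]$. Under $\Pr_1$, let $\xi$ have any bounded density with mean zero and support $[-1/2,21/10]$. We use the mixture $(1-\theta)\Pr_0+\theta\Pr_1$ for a small $\theta>0$. By the \emph{slack} of an inequality we mean its right side minus its left side. The slack is linear in the law.

Under $\Pr_0$ the variable $Y$ is symmetric and has no atoms. So the slack in~\eqref{eq:s2} is $\Pr_0[Y\ge t,S>0]\ge\Pr_0[Y\ge21/10,S>0]$. This is a positive constant, because $Y=17/8>21/10$ at $(S,\xi)=(1/4,2)$. Similarly, the slack in~\eqref{eq:s1} is $\Pr_0[Y\le t,S>0]$. It is always nonnegative, and for $t\ge-1$ it is at least the positive constant $\Pr_0[Y\le-1,S>0]$. For small $\theta$, this proves~\eqref{eq:s2}, and it proves~\eqref{eq:s1} for $t\ge-1$.

Under $\Pr_1$ we have $Y\ge S-\phi(S)/2\ge-1$. For $-17/8\le t<-1$, the slack in~\eqref{eq:s1} under $\Pr_1$ is therefore at least $\Pr_1[Y>17/8]$. This is positive, as we see near $(S,\xi)=(1/4,21/10)$. So the mixture has positive slack for these $t$ too.
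\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acute}]
Take $\xi$ from Claim~\ref{clm:shape}, and let $(T,\zeta)=(wS,wZ)$ in all three towns. The pair $(S,Z)$ has a bounded density, since the factor $\phi(s)$ cancels. Its law is invariant under $S\mapsto-S$. As the triangle is acute, $\kappa>0$ for small $w$. So these are towns of width $w$, and Claim~\ref{clm:two} applies with $X^0=X$. We show that for small $w$, the fractions that a deviator wins in two towns sum to at most $1$.

\smallskip\noindent\textbf{Type (a).} Put $s_j=T_j/w$ and $h_j(u)=\phi(u)g_j(wu)$. Then $|h_j|\le\phi$ and $|h_j'|\le3$. For each value of $\xi$, the map $\Phi_j(u)=u-P\xi h_j(u)$ is an increasing bijection of $[-1,1]$ with slope at least $1/2$. His voters satisfy $\Phi_1(S)<s_1$ in the first town and $\Phi_2(S)>s_2$ in the second. He wins voters in both, so $-1<s_1\le s_2<1$.

Let $u_j=\Phi_j^{-1}(s_j)$. The bound on the slope gives $|u_j-s_j|\le2|P\xi|\phi(s_j)$. Hence, with absolute constants,
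\[
u_j-s_j=P\xi h_j(u_j)=P\xi h_j(s_j)+O\bigl(P^2\phi(s_j)\bigr).
\]
Let $G$ be the distribution function of $S$. Since $\xi$ has mean zero, Taylor's formula gives $\mathbb E\,G(u_j)=G(s_j)+O(P^2\phi(s_j))$. The two fractions therefore sum to at most
\[
1-\bigl(G(s_2)-G(s_1)\bigr)+O(P^2)\bigl(\phi(s_1)+\phi(s_2)\bigr).
\]
By concavity of $\phi$,
\[
G(s_2)-G(s_1)\ge\tfrac38(s_2-s_1)\bigl(\phi(s_1)+\phi(s_2)\bigr)\ge\frac{3c_0P^2}{8w}\bigl(\phi(s_1)+\phi(s_2)\bigr).
\]
For small $w$ this dominates the error term, and the sum is at most $1$.

\smallskip\noindent\textbf{Type (b).} Suppose there are profitable deviations of this type along a sequence $w\to0$. Pass to a subsequence on which $\chi$ is constant and $t_0/w$ tends to some $t$. After division by $w$, the error terms in (b) tend to zero. Note that $S-Z$ has the same law as $-Y$.

Let $\chi=1$. Some voter of the second town is won, and $Y\ge S-2\phi(S)\ge-17/8$ on the support. Hence $t\ge-17/8$. The upper limit of the sum of the two fractions is at most $\Pr[Y\le-t]+\Pr[Y\le t,S\le0]$. By~\eqref{eq:s1}, this is less than $1$.

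Let $\chi=-1$. Some voter of the second town is won, so by compactness the support has a point with $S\le0$ and $Y\ge t$. Hence $t\le21/10$. The upper limit of the sum is at most $\Pr[Y\ge-t]+\Pr[Y\ge t,S\le0]$. By~\eqref{eq:s2}, this is less than $1$. Both cases contradict profitability.
\end{proof}

\section{Approximate Equilibria for the Remaining Triangles}\label{sec:approx}

We next show that Theorem~\ref{thm:flat} is tight in two senses. First, the condition $H\le L$ cannot be relaxed, however large the obtuse angle is.

\begin{theorem}\label{thm:tall}
Let $B\ge\pi/2$ and $H>L$. For every $\epsilon>0$, the profile is an $\epsilon$-equilibrium for some bounded density with compact support.
\end{theorem}

\begin{proof}
Scale so that $x_1=(-1,0)$, $x_2=(0,0)$ and $x_3=(D,H)$, with $D\ge0$ and $H>1$. We call the second coordinate the \emph{height}. Fix $H'\in(1,H)$ and let $z=(-1,R)$. Since $|z-x_3|=R-H+o(1)$ as $R\to\infty$, we can fix $R$ with $|z-x_3|<R-H'$. The closed disc with center $z$ through $x_3$ then lies above height $H'$, and $|z-x_3|<|z-x_1|<|z-x_2|$.

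Choose $\rho>0$ small and then $N$ large. Let $V$ be uniform on $[\rho,2\rho]$, and independently let $\ln(\rho/Y)$ be uniform on $[0,N]$. Thus $Y$ has the density of~\cite[Theorem~6]{BP}. The voters form four groups of mass $1/4$:
\begin{itemize}
\item $G_1$ has the law of $(-1-V,-Y)$, and $G_2$ has the law of $(V,Y)$;
\item $G_4$ is uniform on the disc of radius $\rho$ about $z$, and $G_3$ is its image under $v\mapsto x_3-\rho(v-x_3)$.
\end{itemize}
For $i\le3$, the group $G_i$ lies within $O(\rho)$ of $x_i$. Hence $U_1=U_2=1/4$ and $U_3=1/2$.

Consider candidate 3. The groups $G_1,G_4$ prefer $x_1$ to $x_2$, and the groups $G_2,G_3$ prefer $x_2$ to $x_1$. In each case the margin stays bounded away from zero as $\rho\to0$. To win a voter of $G_2$, he must be within $O(\rho)$ of $x_2$, and then he wins no one in $G_1$ or $G_4$. To win a voter of $G_1$, he must be within $O(\rho)$ of $x_1$, and then he wins no one in $G_2$ or $G_3$. So he always wins voters from at most two groups, and he cannot gain.

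Consider candidate 1 or 2. To win a voter of $G_1\cup G_2$, he must have height at most $1+O(\rho)<H'$. To win a voter of $G_3\cup G_4$, he must have height above $H'$. So he wins from only one of these two unions. Corresponding voters of $G_3$ and $G_4$ have $x_3$ on the segment between them, so he wins at most one of each pair. Hence he wins at most $1/4$ from $G_3\cup G_4$.

It remains to bound what he wins from $G_1\cup G_2$. The winning set of candidate 1 lies in an open half-plane bounded by a line through $x_2$. Such a half-plane contains both $(V,Y)$ and $(-1-V,-Y)$ only if the line has a finite slope $s$ with $sV<Y<s(1+V)$. For each $s$, this event has probability at most $\ln(1+1/\rho)/N$. So he wins at most $1/4+\ln(1+1/\rho)/(4N)$. The same bound holds for candidate 2, by the point reflection that exchanges $x_1,G_1$ with $x_2,G_2$. For large $N$ the gain is at most $\epsilon$.
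\end{proof}

Second, the dependence on $B$ in Theorem~\ref{thm:flat} has the right order. The same construction handles the isosceles right triangle, which is the only right triangle not covered by Theorem~\ref{thm:tall}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ with the following property. Let $X$ be flat or an isosceles right triangle. For every $\epsilon>K\cos^2B$, it is an $\epsilon$-equilibrium for some bounded density with compact support.
\end{theorem}

\begin{proof}
Apply Claim~\ref{clm:two} with $X^0$ the isosceles right triangle. Fix $w<1/10$ for which the claim holds and $K_0w\le1/10$. Then $c_0$, $K_0$ and $w$ are absolute constants.

For a nondegenerate triangle, $H\le L$ means $\sin A\sin B\le\sin C$, and we also have $\sin C\le\sin A$. Hence the angles of a flat triangle tend to those of $X^0$ as $\cos B\to0$. Every profile is a $1$-equilibrium. By taking $K$ large, we may thus assume that the angles of $X$ are within $w$ of those of $X^0$, and that $|\cot B|<w/20$.

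Choose any $\eta$ with $2|\cot B|<\eta\le w/10$. In all three towns, let $(T,\zeta)$ be uniform on $[-w,w]\times[\eta,2\eta]$. The choice of $\eta$ makes $\kappa$ positive, including on the arc opposite $B$. We bound the sum of the fractions that a deviator wins in two towns.

In type (a), his voters have $T<T_1+2\eta|P|$ in the first town and $T>T_2-2\eta|P|$ in the second. These ranges overlap in length at most $\max_P(4\eta|P|-c_0P^2)=4\eta^2/c_0$. So the sum is at most $1+2\eta^2/(c_0w)$.

In type (b) with $\chi=1$, his voters have $T>t_0$ in the first town and $T<t_0$ in the second, because $\zeta>0$. So the sum is at most $1$. With $\chi=-1$, they have $T\in[-w,t_0+3\eta]$ in the first town and $T\in[t_0-3\eta,K_0w^2]$ in the second. Both intervals are nonempty, and their lengths add up to $w+6\eta+K_0w^2<2w$. Again the sum is at most $1$.

Hence no candidate gains more than $\eta^2/(c_0w)$. Taking $\eta$ close to $2|\cot B|$ proves the theorem.
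\end{proof}

\section{Approximate Equilibria in Higher Dimensions}

Three candidates always lie in a plane, but with more issues a candidate can also leave that plane. We show that the classification of approximate equilibria is unaffected.

\begin{theorem}\label{thm:dim}
Let $d\ge2$, and let $X$ consist of three distinct points of $\R^d$. If $X$ is flat, then
\[
\frac{\cos^2B}{468}\le\epsilon^*(X)\le K\cos^2B,
\]
with $K$ as in Theorem~\ref{thm:upper}. Otherwise $\epsilon^*(X)=0$. If $X$ is an exact equilibrium for some density, then it is acute.
\end{theorem}

\begin{proof}
For $d=2$ this collects the preceding theorems. Let $d\ge3$, and write points as $v=(v_0,v_\perp)\in\R^2\times\R^{d-2}$, with $X$ in the first factor. For deviations within that plane, a voter's choice depends only on $v_0$. Applying Theorems~\ref{thm:flat} and~\ref{thm:noexact} to the marginal density gives the lower bound and the last assertion.

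Conversely, let $X$ be an $\epsilon$-equilibrium for a bounded planar density with compact support. We construct such a density on $\R^d$ for which $X$ is an $(\epsilon+o(1))$-equilibrium, as a parameter $N$ tends to infinity. Keep the law of $v_0$. Independently, give $v_\perp$ a uniformly random direction, and let $-\ln|v_\perp|$ be uniform on $[N,2N]$. The votes $U_i$ are unchanged. Put $\theta=e^{-N}$.

Let candidate $i$ move to $y=(y_0,y_\perp)$. A voter who prefers $y$ to an opponent $x$ satisfies
\begin{equation}\label{eq:lift}
|v_0-x|^2-|v_0-y_0|^2>|v_\perp-y_\perp|^2-|v_\perp|^2\ge-\theta^2 .
\end{equation}
Suppose first that $y_0$ is at distance at least $\theta$ from both opponents. By~\eqref{eq:lift}, his voters have $v_0$ in the planar winning set of $y_0$ or in one of two strips of width at most $\theta/2$. So he wins at most $U_i+\epsilon+O(\theta)$.

Otherwise $y_0=x+se$, where $x$ is an opponent, $e$ is a unit vector and $0\le s<\theta$. Let $Q$ be the set of voters who prefer $x$ to the other opponent. By~\eqref{eq:lift} for that other opponent, all but $O(\theta)$ of his voters lie in $Q$. All his voters satisfy $\ip{v-x}{y-x}>0$, that is,
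\[
s\ip{v_0-x}e+J>0,\qquad\text{where}\quad J=\ip{v_\perp}{y_\perp}.
\]
The variable $J$ is symmetric and independent of $v_0$. Conditioning on the direction of $v_\perp$ gives $\Pr[s/N\le|J|\le sN]\le2\ln N/N$. (If $s=0$, then $y_\perp\ne0$ and this probability is zero.) Apart from a mass $O(1/N)$, all voters have $1/N\le|\ip{v_0-x}e|\le N$. We set these exceptional voters aside.

Given $|J|<s/N$, he wins only voters of $Q$ with $\ip{v_0-x}e>0$. This is a set of the form~\eqref{eq:adj}, so its mass is at most $U_i+\epsilon$. Given $|J|>sN$, he wins only voters of $Q$ with $J>0$. Their conditional mass is $\mu(Q)/2$, which is the average mass of two sets of the form~\eqref{eq:adj}. In total he wins at most $U_i+\epsilon+O(\ln N/N)$, uniformly in $y$.

The upper bounds now follow from Theorems~\ref{thm:acute}, \ref{thm:tall} and~\ref{thm:upper}.
\end{proof}

\section{Conclusion}

The distribution-free instability that Bhaskar and Pyne found on the line extends to flat triangles and to no others. Any other three distinct platforms can be made as stable as we like by a suitable electorate, and in the plane the acute ones can be made exactly stable.

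Several questions remain. We have not optimized the constant $468$, and we do not know the exact value of $\epsilon^*$ on flat triangles. We do not know whether every acute triangle is an exact equilibrium for some density in dimension three or more. Finally, our stabilizing electorates are concentrated in a few small groups. It would be interesting to know whether a positive lower bound holds for all triangles when the density is log-concave.

\end{document}
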